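# Communication Lower Bounds for Distributed Multi-Task Learning with Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds a linear prediction task in $\mathbb R^p$, and the predictors share an unknown subspace of dimension $r$. We prove lower bounds on the communication needed to exploit this subspace, for protocols with arbitrary messages, unlimited rounds and unlimited computation. For a bounded, smooth, non-convex loss and $r\le p,m\le e^{cr}$, we construct tasks on which beating local learning by more than logarithmic factors costs as much communication as the centralized method, up to logarithmic factors. For the squared, hinge and logistic losses, any fixed $\gamma\in(0,1/2]$, and any polynomial number of tasks $m\ge p=r^2$, we construct noiseless tasks on which $r^{1-\gamma}$ vectors per machine leave the sample complexity polynomially above $r$. With $\tilde O(r)$ vectors per machine and clipped predictions, it falls to $\tilde O(r)$.

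## 1 Introduction

Related tasks can often be learned from fewer examples together than apart. In the shared-subspace model, the tasks are related because their predictors form a matrix of rank at most $r$. Wang, Kolar and Srebro [20] placed each task on its own machine and identified two extremes. `Local` sends nothing and needs $O(A^2/\varepsilon^2)$ samples per task for excess error $\varepsilon$, where $A$ bounds the predictor norms. `Centralize` gathers all data and needs
$$\tilde O\Big(\frac{A^2}{\varepsilon^2}\Big(\frac rm+\frac r{\tilde p}\Big)\Big)\tag{1.1}$$
samples per task, where $\tilde p$ is an effective dimension. They gave iterative methods for convex losses and asked whether one exchange of messages can match centralized methods. They proved no lower bounds.

We ask how far any protocol can improve on these approaches. One might expect additional machines to make communication cheap, since the subspace has only $rp$ parameters however many tasks use it. We show that, in the worst case, the best centralized sample complexity requires a budget of about $r$ vectors *per machine*, for any polynomial number of machines. Table 1 lists the results.

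| Tasks | Approach | Samples per task | Vectors per machine |
|---|---|---|---|
| Section 3: bounded non-convex loss | `Local` | $\tilde O(p)$ | $0$ |
| | `Centralize` | $\tilde O(r+rp/m)$ | $\tilde O(r+rp/m)$ |
| | **Any protocol** | $\Omega(p)$ | $\le c\,(r+\frac{rp}{m\log m})$ |
| Section 4: squared, hinge, logistic | Local interpolation | $O(r^{1+\alpha})$ | $0$ |
| | `Forward`, clipped | $\tilde O(r)$ | $\tilde O(r)$ |
| | **Any protocol** | $\Omega(r^{1+\alpha})$ | $\le r^{1-\gamma}$ |

*Table 1: Resources for a small constant excess error. A vector counts as $p$ bits. The upper block assumes $r\le p,m\le e^{cr}$. The lower block assumes $p=r^2\le m\le r^\kappa$ for a fixed $\kappa$, and has $\alpha\asymp\gamma^2/\kappa$.*

**Contribution.**

- Under the assumptions stated in [20], which do not include convexity, we give tasks on which no protocol improves on both baselines, up to logarithmic factors (Theorem 3.1). It needs either the samples of `Local` or the communication of `Centralize`.
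- For the standard convex losses, we show that the factor $A^2/\tilde p$ in (1.1) cannot be replaced by a subpolynomial one with $r^{1-\gamma}$ vectors per machine and polynomially many tasks (Theorem 4.1). With $\tilde O(r)$ vectors and $m\ge p$, it becomes logarithmic.

The first result does not conflict with the iterative guarantees of [20], whose proofs use convexity. The second compares protocols with a rank-constrained estimator. It does not say that (1.1) is optimal for convex losses.

**Homogeneous and Multi-Task Lower Bounds.** When all tasks coincide, $\tilde O(p/\varepsilon^2)$ machines can each forward one example and solve the problem. A lower bound of many vectors per machine, valid for that many machines, must therefore use the differences between tasks. The round bounds of Arjevani and Shamir [3] restrict either the operations or the number of rounds. The bounds of [6, 9, 11] allow interaction but concern single estimation problems. The exponential bounds of [8, 18] concern messages shorter than one example.

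The closest multi-task result is by Aliakbarpour et al. [1]. They show that metalearning a rank-$r$ representation for halfspaces is possible with $r+2$ examples per task and impossible with $r+1$. That limits the forwarding of raw examples. Our machines may hold many more examples and send arbitrary functions of them, interactively. The recent sharp rates of [7] concern subspace estimation without a communication budget.

We borrow periodic labels from work on hard neurons [17], a stopping argument from Raz [16], and the hiding of a direction by moment matching from [10]. Our use of hypercontractivity follows Klartag and Regev [13].

## 2 Setting, Formulation and Baselines

Machine $j$ holds $n$ i.i.d. examples from a distribution $\mathcal D_j$ on $\mathbb R^p\times\{\pm1\}$. For a loss $\ell\ge0$ and predictors $f=(f_1,\dots,f_m)$, put
$$\mathcal L(f)=\frac1m\sum_j\mathbb E_{\mathcal D_j}\ell(f_j(x),y),\qquad \ell_0=\inf_u\frac{\ell(u,1)+\ell(u,-1)}2 .$$
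Thus $\ell_0$ is the best risk against random labels. A matrix $W$ stands for the predictors $\langle w_j,\cdot\rangle$. The excess error is $\mathcal L(f)-\mathcal L(W^*)$ for a reference matrix $W^*$. We use the conditions of [20] on the data.

**Assumption 2.1.** All features satisfy $\|x\|\le1$. Moreover $\max_j\|w_j^*\|\le A$, $\operatorname{rank}W^*\le r$, and $\|\frac1m\sum_j\mathbb E_{\mathcal D_j}xx^T\|\le1/\tilde p$.

In a *protocol*, machines write bits on a common blackboard. The blackboard and public coins determine who writes next. This covers both broadcast and a master whose replies are free. At the end, each machine chooses any predictor, linear or not, from its sample and the blackboard. Our lower bounds are averages over random task families, so for each protocol they also hold on some fixed family.

For a 1-Lipschitz loss with values in $[0,1]$, the guarantee (1.1) is Theorem 1 of Maurer and Pontil [14] and needs no convexity. We add a third baseline, `Forward`. Each machine sends its rounded sample once, and the master minimizes the empirical loss under the rank and norm constraints. Its analysis is the usual covering argument [2, 4], recalled in Appendix A.

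**Proposition 2.2.** Suppose Assumption 2.1 holds, $A\ge1$, $\varepsilon\le1/2$, and the loss is 1-Lipschitz with values in $[0,1]$. Then `Forward` has expected excess error at most $\varepsilon$ with
$$n=O\big(\varepsilon^{-2}r(1+p/m)\log(A/\varepsilon)\big)$$
samples and $O(np\log(A/\varepsilon))$ bits per machine.

The next lemma, proved in Appendix B, reduces interaction to a single message. The *input* of a machine consists of its sample, a test example and its private coins. Write $\bar\ell=\min(\ell,2\ell_0)$, and note that $\bar\ell(u,1)+\bar\ell(u,-1)\ge2\ell_0$.

**Lemma 2.3.** Suppose that, given a random $\Theta$, the inputs are i.i.d. with law $P_\Theta$. Let $P_0$ be a fixed input law. Suppose every partition of the inputs into at most $2^{B+1}$ cells $S$ satisfies
$$\mathbb E_\Theta\sum_S\big(P_0(S)-P_\Theta(S)\big)_+\le\delta .$$
If each machine writes at most $B$ bits, then replacing $P_\Theta$ by $P_0$ changes the expected test loss $\bar\ell$ by at most $2\ell_0m\delta$.

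We prove all lower bounds for $\bar\ell$. Conditioning the tasks on an event of probability $1-\eta$ therefore costs at most $2\ell_0\eta$.

## 3 Bounded Losses

Let $\Theta\in\mathbb R^{p\times r}$ be standard Gaussian, and let $v_1,\dots,v_m$ be independent uniform unit vectors in $\mathbb R^r$. Set $w_j^*=\omega\Theta v_j$. For task $j$, draw
$$x\sim\mathcal N(0,I/(4p)),\qquad y\in\{\pm1\}\ \text{ with }\ \mathbb E[y\mid x]=\sin\langle w_j^*,x\rangle,$$
and then replace $x$ by $0$ if $\|x\|>1$. Condition on $\|\Theta\|\le3\sqrt p$, which fails with probability at most $e^{-p/2}$. Assumption 2.1 then holds with $A=3\omega\sqrt p$ and $\tilde p=p$.

**Theorem 3.1.** There are constants $c,C>0$ with the following property. Let $r\ge C$, $r\le p,m\le e^{cr}$, $\omega^2=C\log(mp)$ and $n\le p/20$. For every nonnegative loss and every protocol:

(a) If each machine writes at most $crp$ bits, then $\mathbb E\mathcal L(f)\ge(1-1/p)\ell_0$.

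(b) If $m\le p$ and at most $crp^2/\log m$ bits are written in total, then $\mathbb E\mathcal L(f)\ge0.95\,\ell_0$.

Take $\ell(u,y)=(1-y\sin u)/2$. This loss is 1-Lipschitz, smooth and bounded by 1, as [20] requires. It has $\ell_0=1/2$ and $\mathbb E\mathcal L(W^*)=1/4+o(1)$. Part (a) applies when $m\log m\ge p$, and part (b) otherwise, to give the following.

**Corollary 3.2.** For this loss and these tasks, a protocol using at most $\frac c2rp\big(1+\frac p{m\log m}\big)$ bits per machine needs $n>p/20$ for expected excess error below $1/5$.

Here $A^2=O(p\log(mp))$. So `Local` succeeds with $\tilde O(p)$ samples, and `Centralize` succeeds by sending $\tilde O(r+rp/m)$ rounded examples per machine. Both thresholds in the corollary are tight up to logarithms.

The proof rests on a bound for what one message reveals. Let $z$ consist of $n'=\lfloor p/10\rfloor$ examples with untruncated features, and let $P_0$ give them independent uniform labels. For the predictor $\omega u$, the likelihood ratio is
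$$\lambda(z,u)=\prod_{i\le n'}\big(1+y_i\sin(\omega\langle u,x_i\rangle)\big)\le2^{n'}.$$

**Lemma 3.3.** Let $\nu\le e^BP_0$ be a probability law and put $h_\nu(u)=\mathbb E_{z\sim\nu}\lambda(z,u)$. For standard Gaussian $u\in\mathbb R^p$,
$$\Pr\big[h_\nu(u)>e^{(B+2)/p}\big]\le e^{-p}.$$

The lemma and the theorem are proved in Appendices C and D.

## 4 Convex Losses

We now construct tasks whose labels are exactly linear in the features. Fix $\gamma\in(0,1/2]$ and an integer $k\ge1$. Asymptotics are for $r\to\infty$, and constants may depend on $\gamma$, $k$ and the loss. Put
$$\alpha=\frac\gamma{8k},\qquad N=2\lfloor r^{1+\alpha}/2\rfloor,\qquad K=r^{1-\gamma},\qquad L=r^{\gamma/8}.$$

**Theorem 4.1.** Let $r^{1+2\gamma}\le p\le m\le r^{\gamma k/4}$. There is a random family of tasks satisfying Assumption 2.1 with $\tilde p=p/10$ and $A^2=pN\log r$, such that for every fixed nonnegative loss:

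(a) Each task is labeled exactly by a linear predictor in the shared subspace, and
$$\mathbb E\mathcal L(W^*)\le\ell_1+o(1),\qquad\text{where }\ell_1=\tfrac12\big(\ell(1,1)+\ell(-1,-1)\big).$$

(b) If $n\le N/4$, every protocol using at most $r^{1-\gamma}p$ bits per machine has
$$\mathbb E\mathcal L(f)\ge\ell_0\big(1-\sqrt{2n/N}-o(1)\big).$$

The squared, hinge and logistic losses have $\ell_1<\ell_0$, so small excess error requires $n=\Omega(r^{1+\alpha})$. Clipping predictions to $[-1,1]$ makes these losses bounded and Lipschitz, and leaves the risk of our $W^*$ unchanged. Hence `Forward` needs only $O(r\log r)$ samples and $O(rp\log^2r)$ bits per machine for constant error.

For $p=r^2\le m\le r^\kappa$, take $k=\lceil4\kappa/\gamma\rceil$. Since $A^2/\tilde p\le r^2$, the lower bound is $\Omega\big(r(A^2/\tilde p)^{\alpha/2}\big)$.

### 4.1 A Singular Matrix with Gaussian Moments

For a unit vector $v\in\mathbb R^r$, let $\mu_v$ be the law of $G(I-vv^T)$, where $G\in\mathbb R^{N\times r}$ is standard Gaussian. Let $\mu_0$ be its average over uniform $v$. The kernel of such a matrix shows in its spectral moments. We hide it by moving the other singular values.

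**Proposition 4.2.** There is a probability law $\mu=\varphi\mu_0$, where $\varphi$ depends only on the singular values and $\varphi\le R=e^{O(L)}$, with the following property. Every polynomial of degree at most $2k$ with standard Gaussian mean 0 and variance 1 has $\mu$-mean at most $e^{-cL}$ in absolute value.

Write $\chi^2(Q)$ for the chi-square divergence of $Q$ from the standard Gaussian law. Let $\mu^{[s]}$ be the law of the first $s$ rows under $\mu$.

**Proposition 4.3.** If $s=O(K)$, then $\chi^2(\mu^{[s]})=O(r^{-\gamma(k+1)/2})$.

The proofs are in Appendices E and G.

### 4.2 From Messages to Rows

A task is a matrix $[e,V]\in\mathbb R^{p\times(N+1)}$ with orthonormal columns. Its examples are
$$x=\frac{ye+V\zeta}{\sqrt{N+1}},\tag{4.1}$$
where $y$ is a uniform sign and $\zeta$ is independent and uniform on the sphere of radius $\sqrt N$. Local interpolation of $N+1$ examples learns the task exactly.

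To relate the tasks, first draw a uniform frame $[e,V]$ and set
$$\Theta=VZ+(I-VV^T)G,\tag{4.2}$$
with $Z\sim\mu$ and a standard Gaussian $G\in\mathbb R^{p\times r}$, all independent. Our family draws $\Theta$ from this marginal. It then draws $m$ independent tasks from the conditional law of $[e,V]$ given $\Theta$.

A message changes the law of $V$ to some $\nu$. Let $Q_\nu$ be the law of (4.2) when $V\sim\nu$. The next proposition says that $Kp$ bits reveal no more than $O(K)$ rows of $Z$, up to a negligible term.

**Proposition 4.4.** Let $s=\lceil200K\rceil$. If $\nu$ has density at most $e^{2Kp}$ with respect to the uniform law, then
$$\chi^2(Q_\nu)\le\chi^2(\mu^{[2s]})+e^{-K}.$$

We prove this in Appendix H and deduce Theorem 4.1 in Appendix I.

## 5 Conclusion

In the worst case, attaining the best centralized sample complexity takes about $r$ vectors per machine. Neither interaction nor polynomially many additional tasks removes this cost. For a bounded non-convex loss, our example makes the two baselines of [20] optimal up to logarithms. For convex losses, our polynomial gap has a small exponent. Its best value remains open, as does the analogue of Theorem 3.1(b).

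# Appendix

## A Proof of Proposition 2.2

Round each feature to a net of the unit ball with mesh $\varepsilon/A$. This takes $O(p\log(A/\varepsilon))$ bits and changes each feasible prediction by at most $\varepsilon$.

A feasible matrix is a product of an orthonormal $p\times r$ matrix and a matrix with columns of norm at most $A$. Nets for the two factors give $(CA/\varepsilon)^{r(p+m)}$ matrices that approximate every feasible matrix within $2\varepsilon$ in each column. Hoeffding's inequality for the $mn$ independent losses then bounds the expected uniform deviation by
$$O\Big(\varepsilon+\sqrt{r(p+m)\log(A/\varepsilon)/(mn)}\Big).$$
Rescaling $\varepsilon$ finishes the proof. ∎

## B Proof of Lemma 2.3

If $\ell_0=0$ there is nothing to prove. Otherwise, let each machine append a bit whose mean is its test loss $\bar\ell$ divided by $2\ell_0$. It suffices to bound the expected total variation between the two transcript laws by $m\delta$.

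Fix $\Theta$ and the public coins. The inputs producing a transcript $\tau$ form a product set. Its probabilities under the two models therefore factor as $\prod_jq_j(\tau)$ and $\prod_jq_j^0(\tau)$. Apply
$$\Big(1-\prod_ja_j\Big)_+\le\sum_j(1-a_j)_+$$
with $a_j=q_j/q_j^0$, and average under the second model. This bounds the total variation by a sum of $m$ distances. In the $j$th, only input $j$ changes from $P_0$ to $P_\Theta$.

In that comparison the other inputs are independent of $\Theta$. Once they are fixed, the transcript partitions input $j$ into at most $2^{B+1}$ cells. By convexity, each distance has expectation at most $\delta$. ∎

## C Proof of Lemma 3.3

Call $u_1,\dots,u_p\in\mathbb R^p$ *spread* if
$$\Big\|\sum_ab_au_a\Big\|^2\ge e^{-10}p\|b\|^2\quad\text{for all }b\in\{-1,0,1\}^p.$$
Suppose the $u_a$ are independent, with densities at most $e^{2p}$ times the standard Gaussian density. By [5], a sum of $t$ independent vectors in $\mathbb R^p$ with Lebesgue densities at most $M$ has density at most $M(e/t)^{p/2}$. A ball of squared radius $e^{-10}pt$ has volume at most $(2\pi e^{-9}t)^{p/2}$. So each $b\ne0$ violates the condition with probability at most $e^{-2p}$. The tuple is therefore spread with probability at least $1/2$.

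For a spread tuple, expanding the sines into complex exponentials gives
$$\mathbb E_{P_0}\prod_{a\le p}\lambda(z,u_a)\le\Big(\sum_b2^{-\|b\|^2}e^{-\omega^2\|\sum_ab_au_a\|^2/(8p)}\Big)^{n'}\le\big(1+e^{-e^{-10}\omega^2/8}\big)^{pn'}\le2,$$
provided $C$ is large.

Suppose the event in the lemma has probability above $e^{-p}$. Let $\pi$ be the Gaussian law conditioned on it, and put $F(z)=\mathbb E_\pi\lambda(z,u)$. Then $\mathbb E_\nu F>e^{(B+2)/p}$.

If $F(z)\ge1$, the law $\lambda(z,u)\pi(du)/F(z)$ has density at most $2^{n'}e^p\le e^{2p}$ relative to the Gaussian. Hence
$$F(z)^p\le2\,\mathbb E_{\pi^{\otimes p}}\Big[\mathbf 1_{\rm spread}\prod_a\lambda(z,u_a)\Big].$$
It follows that $\mathbb E_{P_0}F^p\le5$. Jensen's inequality now gives $e^{B+2}<\mathbb E_\nu F^p\le5e^B$, a contradiction. ∎

## D Proof of Theorem 3.1

We give the machines untruncated features, which only helps them. We also drop the conditioning on $\|\Theta\|$, at a cost of $2\ell_0e^{-p/2}$. Under $P_0$, every predictor has expected test loss at least $\ell_0$.

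**Part (a).** Take $B=rp/64$. The $p\times n'$ feature matrix $X$ has $\sigma_{\min}(X)\ge1/4$ except with probability $e^{-\Omega(p)}$. Intersect each cell in Lemma 2.3 with this event. The resulting cells of $P_0$-probability below $e^{-2B}$ have total mass at most $2e^{-B}$.

For any other cell $S$, let $\nu$ be the law of $z$ under $P_0(\cdot\mid S)$. Then $P_\Theta(S)/P_0(S)=\mathbb E_vh_\nu(\Theta v)$, so
$$\mathbb E_\Theta\Big(\frac{P_\Theta(S)}{P_0(S)}-1\Big)^2=\mathbb E_{v,v'}\mathbb E_\Theta\big[(h_\nu(\Theta v)-1)(h_\nu(\Theta v')-1)\big].\tag{D.1}$$

Suppose $|\langle v,v'\rangle|\le1/2$. For feature matrices $X,X'$ drawn from $\nu$,
$$\|Xbv^T+X'b'v'^T\|_F^2\ge(\|b\|^2+\|b'\|^2)/32 .$$
Expand both factors in (D.1) over nonzero $b,b'\in\{-1,0,1\}^{n'}$. The inner expectation is then at most
$$\big((1+e^{-\omega^2/64})^{n'}-1\big)^2\le(mp)^{-6}.$$

The remaining pairs $v,v'$ have probability at most $2e^{-r/8}$. For them, Cauchy–Schwarz and Lemma 3.3 bound the inner expectation by
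$$1+e^{(4B+4)/p}+4^{n'}e^{-p}=O(e^{r/16}).$$
For small $c$, (D.1) is thus at most $2(mp)^{-6}$. Lemma 2.3 applies with $\delta=4(mp)^{-3}$ and proves (a).

**Part (b).** Let $s=\lfloor c_1r/\log m\rfloor$ for a small constant $c_1$. Choose $c$ so small that $s\ge500$ and the protocol writes at most $sp^2/100$ bits.

By standard singular value bounds and a union bound, with probability $1-o(1)$ every $s$ of the $v_j$ have a Gram matrix $\Gamma$ with spectrum in $[0.9,1.1]$. Fix such vectors and the public coins, and put $u_j=\Theta v_j$. Any $s$ of the $u_j$ have a joint density, relative to independent Gaussians, with squared $L^2$ norm $\det(I-(\Gamma-I)^2)^{-p/2}$. By Cauchy–Schwarz,
$$\Pr[\text{each of them lies in a prescribed set of Gaussian measure}\le e^{-p}]\le e^{-sp/3}.\tag{D.2}$$

Let each machine test its predictor on $n'-n$ fresh examples. It appends a 1 if its average loss $\bar\ell$ is below $0.98\ell_0$, and a 0 otherwise. The transcript now has length at most $T=sp^2/100+m$.

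For a prefix $\tau$, let $e^{-B_j}$ be the $P_0$-probability that input $j$ is consistent with it, and let $\nu_j$ be the corresponding conditional law. The likelihood ratio of $\tau$ is
$$\Lambda_\tau=\prod_jh_{\nu_j}(u_j)\le2^{mn'}.$$
Call $\tau$ *rare* if $\sum_jB_j>2T+mp$. There are at most $2^{T+1}$ prefixes, so a rare one is reached with probability $o(1)$.

Call machine $j$ *exposed* if $h_{\nu_j}(u_j)>e^{(B_j+2)/p}$. At a non-rare prefix with at most $s$ exposed machines,
$$\Lambda_\tau\le2^{sn'}e^{(2T+mp+2m)/p}\le e^{sp/10}.\tag{D.3}$$
No machine is exposed initially, and each bit changes the status of at most one. By Lemma 3.3, (D.2) and (D.3), the probability of reaching a non-rare prefix with exactly $s$ exposed machines is at most
$$\sum_\tau P_0(\tau)\,e^{sp/10}m^se^{-sp/3}\le(T+1)e^{-sp/5}=o(1).$$
So the final transcript satisfies (D.3) with probability $1-o(1)$.

Under $P_0$, given the predictors, the appended bits are independent. By Hoeffding's inequality each equals 1 with probability at most $e^{-c_2p}$. At least $m/100$ ones therefore appear with probability at most $2^me^{-c_2pm/100}\le e^{-sp/5}$, because $s\le c_1m$. By (D.3), this event has probability $o(1)$ in the true model as well. The expected risk is at least $(1-o(1))\cdot0.99\cdot0.98\,\ell_0$. ∎

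## E Proof of Proposition 4.2

Put $g=N/r$, so that $g\to\infty$ and $g^k\le L$.

**Tridiagonal models.** We use the following fact [12]. The Gram matrix of an $N\times d$ standard Gaussian matrix has the same spectral law as the tridiagonal matrix with diagonal $a_i+b_{i-1}$ and off-diagonal $\sqrt{a_ib_i}$. Here $a_i\sim\chi^2_{N-i+1}$ and $b_i\sim\chi^2_{d-i}$ are independent, and $b_0=0$.

Let $\xi=(a,b)$ be these variables for $d=r-1$, and let $J(\xi)$ be the matrix. Then $J\oplus0$ models the spectrum of $Z^TZ$ under $\mu_0$. To get the model $J^+$ for $d=r$, adjoin $a_r$ and add independent $\chi^2_1$ variables to $b_1,\dots,b_{r-1}$, where $b_{r-1}=0$.

For $j\le k$, let $T_j(\xi)$ be the trace of the $j$th power of $(J\oplus0-NI)/\sqrt{Nr}$. Define $T_j^+(\xi)$ likewise from $J^+$. We will perturb $\xi$ until $T$ takes the original value of $T^+$.

**The perturbation.** Let $\tau_i=1-i/r$. For $\theta\in\mathbb R^k$, define $\theta\cdot\xi$ by
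$$a_i\mapsto a_i\exp\Big(g^{-1/2}\sum_{l\text{ odd}}\theta_l\tau_i^{(l-1)/2}\Big),\qquad b_i\mapsto b_i\exp\Big(\sum_{l\text{ even}}\theta_l\tau_i^{l/2}\Big).$$
In logarithmic coordinates this is translation by $E\theta$ for a fixed matrix $E$. With $\bar\xi=\mathbb E\xi$, we have $|E_{hl}|\le1$ and $\sum_h\bar\xi_hE_{hl}^2\le r^2$.

Let $\mathcal G$ be the event that:

- every chi-square variable of mean $d$ is within $L\sqrt d$ of it;
- the added $\chi_1^2$ variables sum to less than $2r$;
- $\|E^T(\xi-\bar\xi)\|<r\sqrt L$.

Bernstein's inequality gives $\Pr(\mathcal G^c)\le e^{-cL}$. Fix the added variables, and work on $\mathcal G$ with $\|\theta\|\le r^{-1/2}$.

Let $M$ be $(J-NI)/\sqrt{Nr}$ or $(J^+-NI)/\sqrt{Nr}$, evaluated at $\theta\cdot\xi$. Write $d_i$ for its diagonal entries and $\rho_i$ for its squared off-diagonal entries. Uniformly in $i$, we have $d_i=o(1)$, $\rho_i=\tau_i+o(1)$ and
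$$\frac{\partial(d_i,\rho_i)}{\partial\theta_l}=o(1)+\begin{cases}(\tau_i^{(l-1)/2},\,0)&l\text{ odd},\\(0,\,\tau_i^{l/2+1})&l\text{ even}.\end{cases}$$
The trace of $M^j$ is a sum over closed walks, so it is a polynomial in $(d,\rho)$ with bounded partial derivatives. Put $\beta_j=j\binom{j-1}{\lfloor j/2\rfloor}$. For $i$ more than $k$ from either end, counting walks gives
$$\frac{\partial\operatorname{tr}M^j}{\partial(d_i,\rho_i)}=o(1)+\begin{cases}(\beta_j\tau_i^{(j-1)/2},\,0)&j\text{ odd},\\(0,\,\beta_j\tau_i^{j/2-1})&j\text{ even}.\end{cases}$$
Hence both $\theta\mapsto T(\theta\cdot\xi)/r$ and $\theta\mapsto T^+(\theta\cdot\xi)/r$ have derivative $D+o(1)$, where
$$D_{jl}=\beta_j\,\mathbf 1_{j\equiv l\ (\mathrm{mod}\ 2)}\int_0^1\tau^{\lfloor j/2\rfloor+\lfloor l/2\rfloor}\,d\tau .$$
Up to row scaling, each parity block of $D$ is a Gram matrix of distinct monomials. So $D$ is invertible, and both maps are injective on the ball.

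The added variables change each trace by $O(1)$, and the zero eigenvalue contributes $(-\sqrt g)^j$. Thus $\|T(\xi)-T^+(\xi)\|=O(\sqrt L)$. The inverse function theorem gives a unique $\theta(\xi)$ in the ball, smooth in $\xi$, with
$$T(\theta(\xi)\cdot\xi)=T^+(\xi),\qquad\|\theta(\xi)\|=O(\sqrt L/r).\tag{E.1}$$

**The density.** The map $\xi\mapsto\theta(\xi)\cdot\xi$ is injective on $\mathcal G$. Indeed, two points with the same image differ by a perturbation of size $O(\sqrt L/r)$ and have the same $T^+$.

In logarithmic coordinates its Jacobian is $\det(I_k+(\nabla\theta)E)$. Differentiating (E.1) along the perturbation shows that this is the ratio of the determinants of the two derivatives above, which is $1+o(1)$.

In these coordinates the log-density of $\xi$ is $\frac12\sum_h(\bar\xi_h\log\xi_h-\xi_h)$ plus a constant. Translation by $\eta=E\theta(\xi)$ lowers it by at most
$$\tfrac12\sum_h(\xi_h-\bar\xi_h)\eta_h+\tfrac12\sum_h\xi_h\eta_h^2=O\big(r\sqrt L\,\|\theta\|+r^2\|\theta\|^2\big)=O(L).$$
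Now average over the added variables. Conditioned on $\mathcal G$, the vector $\theta(\xi)\cdot\xi$ has density at most $e^{O(L)}$ relative to the law of $\xi$. Reweight $\mu_0$ to have the resulting spectral law. This defines $\mu$ and $\varphi$.

**The moments.** Take a polynomial as in the statement and average it over left and right orthogonal transformations. This preserves both means and does not increase its variance. The result is a polynomial in the first $k$ power traces of $Z^TZ$. By (E.1), its $\mu$-mean equals its mean in the model $J^+$ conditioned on $\mathcal G$. By Cauchy–Schwarz, this is at most $\sqrt{\Pr(\mathcal G^c)}/\Pr(\mathcal G)$ in absolute value. ∎

## F An Auxiliary Lemma

For a law $Q$ on matrices with all exponential moments, define
$$F_Q(\Xi)=\mathbb E_{Z\sim Q}\exp\big(\langle\Xi,Z\rangle-\|\Xi\|_F^2/2\big).$$
Make the monomials orthogonal, with $\|\Xi^a\|^2=a!$. The coefficient of $\Xi^a$ in $F_Q$ is the $a$th Hermite moment of $Q$ divided by $a!$. Therefore $\|F_Q\|^2=1+\chi^2(Q)$, where both sides may be infinite.

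We use three standard facts. Marginalizing out a row sets it to zero in $F_Q$. Multiplication by a variable is adjoint to differentiation in it. Substitution of a linear map is adjoint to substitution of its transpose.

**Lemma F.1.** Let $F$ be a homogeneous polynomial of degree $2t$ on matrices with $M$ rows, invariant under left orthogonal transformations. Let $F^{[s]}$ be $F$ with all but the first $s$ rows set to zero. If $1\le j\le t$ and $s+j\le M/2$, then
$$\|F^{[s]}\|^2\le(4js/M)^j\|F\|^2 .$$

*Proof.* Let $F_d$ be the part with row degrees $d=(d_1,\dots,d_M)$. Only even row degrees occur. Suppose $d_i=a\ge2$ and $d_l=0$, and let $d'$ move two degrees from row $i$ to row $l$. We first show that $\|F_{d'}\|^2\ge\|F_d\|^2/2$.

Put $U=\langle\Xi_l,\nabla_i\rangle$. Invariance gives $UF=U^*F$, and hence $UF_d=U^*F_{d'}$. Also $U^*F_d=0$, and the commutator $[U^*,U]$ multiplies by the degree of row $i$ minus that of row $l$. It follows that $\|UF_d\|^2=a\|F_d\|^2$ and $\|U^2F_d\|^2=2a(a-1)\|F_d\|^2$. The claim now follows from
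$$a\|F_d\|^2=\langle U^2F_d,F_{d'}\rangle\le\sqrt{2a(a-1)}\,\|F_d\|\|F_{d'}\| .$$

Let $W_h$ be the sum of $\|F_d\|^2$ over those $d$ with exactly $h$ nonzero degrees outside the first $s$ rows, all equal to 2. For $h<j$, each such $d$ admits at least $M-s-h$ moves into the class $h+1$. Each member of that class arises from at most $s(h+1)$ moves. Thus $W_h\le(4js/M)W_{h+1}$. Since $W_0=\|F^{[s]}\|^2$, the lemma follows. ∎

## G Proof of Proposition 4.3

Let $s'=\lfloor r/L^4\rfloor$, and let $Y$ be the first $s'$ rows. We first show that $\chi^2(\mu^{[s']})\le4$.

Under $\mu_v$, identify $Z$ with a standard Gaussian $N\times(r-1)$ matrix. The function $\varphi$ is left invariant and has mean 1. Put $q=\lceil\log R\rceil+2=O(L)$. Then $\|\varphi\|_{q/(q-1)}\le R^{1/q}\le e$.

Gaussian hypercontractivity states that $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for polynomials of degree $d$. By duality, the degree-$2t$ Hermite part of $\varphi$ has squared norm at most $e^2q^{2t}$. Let $\varphi_v=\mathbb E_{\mu_v}[\varphi\mid Y]$. Lemma F.1 with $j=\min(t,q)$ gives
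$$\mathbb E_{\mu_v}\varphi_v^2\le1+e^2\sum_{t=1}^q(4q^3s'/N)^t+R(4qs'/N)^q\le2 .$$

Under $\mu_0$, the law of $Y$ is right invariant and $YY^T$ is Wishart with $r-1$ degrees of freedom. Its density $\Lambda$ relative to the Gaussian is therefore proportional to $\det(YY^T)^{-1/2}$. Under the Gaussian law, this determinant is a product of independent variables $\chi^2_{r-i}$ for $0\le i<s'$ [15].

The function $u\mapsto\log\mathbb E(\chi_{r-i}^2)^{-u/2}$ is convex, with second derivative $O(1/r)$ on $[0,r/4]$. So the Gaussian expectation of $\Lambda^u$ is at most $e^{O(u^2s'/r)}$ for $1\le u\le r/4$. Taking $u=L^2$ gives $\mathbb E_{\mu_0}[\Lambda;\Lambda>2]=O(2^{-L^2})$.

The density of $\mu^{[s']}$ is $\Lambda\,\mathbb E[\varphi_v\mid Y]$, where $(v,Y)$ has its joint law under $\mu_0$. By Jensen's inequality,
$$1+\chi^2(\mu^{[s']})\le\mathbb E_{\mu_0}[\Lambda\varphi_v^2]\le4+O(R^22^{-L^2})\le5 .$$

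Finally, restrict from $s'$ rows to $s$. By Proposition 4.2, the degrees from 1 to $2k$ contribute at most $e^{-2cL}$. For higher degrees, apply Lemma F.1 with $M=s'$ and $j=k+1$. They contribute at most $4\big(4(k+1)s/s'\big)^{k+1}$, and $s/s'=O(r^{-\gamma/2})$. ∎

## H Proof of Proposition 4.4

We have $F_{Q_\nu}(\Xi)=\mathbb E_{V\sim\nu}F_\mu(V^T\Xi)$. Let $V,V'\sim\nu$ be independent, and let $\sigma_1,\dots,\sigma_N$ be the singular values of $V^TV'$. Left invariance of $\mu$ gives
$$\chi^2(Q_\nu)=\mathbb E\Psi(\sigma),\qquad\Psi(\sigma)=\sum_{d\ne0}\|(F_\mu)_d\|^2\prod_i\sigma_i^{d_i}.$$

For $\sigma\in[0,1]^N$, the quantity $1+\Psi(\sigma)$ is the squared $L^2$ norm of the density of $\operatorname{diag}(\sqrt\sigma)Z+\operatorname{diag}(\sqrt{1-\sigma})G$, with $G$ an independent Gaussian matrix. We have $\mu\le R\mu_0$ and $F_{\mu_0}(\Xi)=\mathbb E_ve^{-\|\Xi v\|^2/2}$. Consequently, with $t=\langle v,v'\rangle$ for independent uniform $v,v'$,
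$$1+\Psi(\sigma)\le R^2\,\mathbb E_t\prod_i(1-\sigma_i^2t^2)^{-1/2}.\tag{H.1}$$
Put $K'=40K$ and $\Delta=-\sum_i\log(1-\sigma_i^2)$.

**Small overlap.** Suppose $\Delta\le K'$, so that $\sum_i\sigma_i^2\le K'$. Let $w_j$ be the total squared norm of the parts $(F_\mu)_d$ whose support is one prescribed set of $j$ rows. Terms supported on at most $s$ rows contribute at most
$$\sum_{j=1}^sw_j\frac{K'^j}{j!}\le\sum_{j=1}^sw_j\binom{2s}j\le\chi^2(\mu^{[2s]}).$$

At most $4K'$ of the $\sigma_i$ reach $1/2$. A term supported on more than $s\ge5K'$ rows therefore involves at least $K'$ smaller ones. Double all the smaller values, and apply (H.1) together with $1-ax\ge(1-x)^a$ for $a,x\in[0,1]$. These terms contribute at most
$$4^{-K'}R^2\,\mathbb E(1-t^2)^{-2K'}\le2\cdot4^{-K'}R^2 .$$
The last step uses $1-t^2\sim\mathrm{Beta}(\frac{r-1}2,\frac12)$ and $K'=o(r)$.

**Large overlap.** In all cases, (H.1) gives $\Psi\le R^2e^{\Delta/2}$. For fixed $V$ and uniform $V'$, the variable $e^{-\Delta}$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{p-N-i+1}2,\frac N2)$ variables for $1\le i\le N$ [15]. Since $p\ge4N$ and $N$ is even, each factor has a moment of order $-p/8$ at most $2^{N/2}$.

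Under $\nu$ we therefore have $\mathbb Ee^{p\Delta/8}\le e^{2Kp+N^2}\le e^{3Kp}$. Hence
$$\mathbb E[\Psi;\Delta>K']\le R^2e^{3Kp-(p/8-1/2)K'}\le R^2e^{-Kp}.$$
Because $\log R=o(K)$, the two error terms sum to at most $e^{-K}$. ∎

## I Proof of Theorem 4.1

**Reference predictors.** Each task has the joint law (4.2) with $\Theta$. Let $v$ be a unit vector in the kernel of $Z=V^T\Theta$, and put
$$w=\sqrt{N+1}\;\Theta v/\langle e,\Theta v\rangle .$$
By (4.1), $\langle w,x\rangle=y$. Moreover $\langle e,\Theta v\rangle$ is standard normal up to sign, and $\|\Theta v\|^2\sim\chi^2_{p-N}$. So $\|w\|\le A$ with probability $1-o(1)$. Take $w_j^*=w$ in that case and $w_j^*=0$ otherwise. This gives (a), as well as the rank and norm conditions.

**Covariance.** Task $j$ has second moment $\Sigma_j=(ee^T+VV^T)/(N+1)$. Use Gaussian singular value bounds, $\mu\le R\mu_0$ and a union bound over the tasks. With probability $1-o(1)$, we have $\sigma_{\min}(\Theta)^2\ge3p/4$, and $\|[e,V]^T\Theta\|^2\le\frac32(N+1)$ for every task. The compression of each $\Sigma_j$ to the range of $\Theta$ then has norm at most $2/p$.

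Given $\Theta$, the compressions to the orthogonal complement are independent and have norm at most $1/N$. By rotational symmetry their mean is at most $I/(p-r)$. Since $m\ge p$, the matrix Chernoff bound [19] shows that their average has norm at most $6/(p-r)$, except with probability $p2^{-6N}$.

The norm of a positive semidefinite matrix is at most the sum of the norms of these two compressions. Thus $\|\frac1m\sum_j\Sigma_j\|\le10/p$ with probability $1-o(1)$. We condition the family on this event, which changes the other conclusions by $o(1)$.

**Removing the shared subspace.** Let $P_0$ be the input law for a uniform frame. In Lemma 2.3 with $B=Kp$, cells of probability below $e^{-2Kp}$ have total mass at most $2e^{-Kp}$.

Given any other cell $S$, the law of $\Theta$ is some $Q_\nu$ covered by Proposition 4.4. So is the marginal law $Q$ of $\Theta$. By Propositions 4.3 and 4.4,
$$\mathbb E_\Theta|P_\Theta(S)-P_0(S)|=P_0(S)\,\|Q_\nu-Q\|_1\le P_0(S)\cdot O(r^{-\gamma(k+1)/4}).$$
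Hence $m\delta=O(r^{-\gamma/4})$, and it remains to bound the loss under $P_0$.

**Learning alone.** Under $P_0$ the tasks are independent, so we may fix the other machines' inputs. Given the coefficients $(y_i,\zeta_i)$ of the sample and $(y,\zeta)$ of the test example, the law of the features depends only on their Gram matrix.

Let $a$ be the vector in the span of $\zeta_1,\dots,\zeta_n$ with $\langle a,\zeta_i\rangle=y_i$. The Gram entries between the sample and the test example are $\langle\zeta_i,\zeta+ya\rangle$. The projection of $\zeta$ onto this span has a radially decreasing density, and one coordinate of $\zeta$ has density at most $1/2$. So, given the sample coefficients, the laws for $y=1$ and $y=-1$ are within total variation $\|a\|$.

Let $\Gamma$ be the Gram matrix of the $\zeta_i$. Each $1/(\Gamma^{-1})_{ii}$ is the squared distance from $\zeta_i$ to the span of the others. Since the labels are independent signs, for $n\le N/4$,
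$$\mathbb E\|a\|^2=\mathbb E\operatorname{tr}\Gamma^{-1}=\frac{n(N-2)}{N(N-n-1)}\le\frac{2n}N .$$
Finally, $\bar\ell(u,1)+\bar\ell(u,-1)\ge2\ell_0$ shows that the expected test loss under $P_0$ is at least $\ell_0(1-\sqrt{2n/N})$. Lemma 2.3 gives (b). ∎
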